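# Kernelized Diffusion Maps on Fractals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized diffusion maps [PVB23] estimate a diffusion operator from the Euclidean gradients of functions in a reproducing kernel Hilbert space. We ask what they compute when the data lie on a fractal, where no non-constant smooth function has finite energy. For Matérn kernels on the Sierpiński gasket and carpet, we show that the estimated eigenvalues vanish like an explicit power of the regularization parameter, set by the walk dimension. Nevertheless, under uniform sampling their ratios converge almost surely to those of the Laplacian of the fractal, and the eigenfunctions approach its eigenspaces uniformly. The algorithm needs no knowledge of the cells or the dimensions of the set. We also identify the limit under non-uniform sampling, where the density enters with an anomalous exponent.

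## 1. Introduction

A reproducing kernel Hilbert space (RKHS) $\mathcal H$ with a smooth kernel gives exact access to the derivatives of its elements. Pillaud-Vivien and Bach [PVB23] use this to dispense with the neighborhood graph of diffusion maps. Given samples $x_1,\dots,x_n$ from $\mu$, they diagonalize the quotient

$$
\frac{\frac1n\sum_i|\nabla f(x_i)|^2+\lambda\|f\|_{\mathcal H}^2}{\frac1n\sum_i f(x_i)^2},\qquad f\in\mathcal H. \tag{1}
$$

When $\mu$ has a suitable Lebesgue density, this recovers the Langevin generator. The parameter $\lambda$ only serves to prevent overfitting, and the bias it creates disappears as $\lambda\to0$.

The quotient makes sense for any point cloud, but it seems to presuppose that the diffusion is described by Euclidean gradients. The Sierpiński gasket and carpet put this to the test. Each carries a canonical Brownian motion [BP88, BB89], whose Dirichlet form is infinite on every non-constant restriction of a $C^1$ function. The trial space in (1) thus meets the domain of the natural target only in the constants. *What does the algorithm learn from such data?*

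We prove that it learns the Laplacian of the fractal, and that the regularization is responsible. Here is the heuristic. On a set of dimension $\alpha$, with a Matérn kernel of smoothness $\nu$, a bump of width $r$ costs $r^{\alpha-2}$ in gradient energy and $\lambda r^{-2\nu}$ in penalty. These balance at a length $h$. Functions are rigid below $h$, and above $h$ they behave like potentials on an electrical network. If $\beta$ is the walk dimension, the eigenvalues should therefore be of order $h^{\beta-2}=\lambda^\gamma$, where

$$
h=\lambda^{1/(2\nu+\alpha-2)},\qquad \gamma=\frac{\beta-2}{2\nu+\alpha-2}. \tag{2}
$$

Theorem 1 establishes this non-asymptotically. Theorems 2 and 3 identify the rescaled limit exactly.

Later analyses of kernel estimators of generators [CB24, KLH+24] improve the rates of [PVB23], but still require the gradient energy to be the Dirichlet form of the target. For graph methods, Antil, Berry and Harlim [ABH21] raise the prospect of estimating the intrinsic Laplacian of a non-smooth space without knowing its walk dimension. Akwei et al. [AAB+24] study eigenmaps of random samples on model spaces including the gasket, and Divol [Div26] studies the sampling error of graph Laplacians on metric measure spaces. We know of no earlier proof that an estimator given only an i.i.d. point cloud converges spectrally to the Laplacian of the gasket or the carpet.

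In analysis on fractals, the closest results concern limits of networks [KK96], of non-local energies [KS05] and of reflected Brownian motions on pre-carpets [BB89, CC24]. From that literature we borrow the strategy of extracting a limit and identifying it by a uniqueness theorem, which for the carpet is due to Barlow, Bass, Kumagai and Teplyaev [BBKT10]. Those approximations are all Markovian. The numerator of (1) is of higher order, is in general non-local, and involves the values of $f$ in the holes of the fractal. Our main task is to show that these features disappear in the limit.

## 2. Diffusion operator on a fractal

Let $F\subset\mathbb R^d$ be compact, and let $m$ be its $\alpha$-dimensional Hausdorff measure, normalized to have mass one. The samples are i.i.d. with law $\mu=\rho\,m$, where $\rho$ is continuous and positive. Their empirical measure is $\hat\mu$, and $\|\cdot\|_m$ denotes the norm of $L^2(m)$. Constants $c,C$ may depend on the fractal, the kernel and the bounds on $\rho$.

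### 2.1. Geometry and energy

**Assumption 1 (Dimension).** We have $\alpha>d-1$, and $m(B(x,r))\asymp r^\alpha$ for $x\in F$ and $r\le1$.

For $u\in L^2(m)$ and an exponent $\beta$, set

$$
E_r(u)=r^{-\alpha-\beta}\iint_{|x-y|<r}(u(x)-u(y))^2\,dm(x)\,dm(y).
$$

**Assumption 2 (Anomalous diffusion).** There are an exponent $\beta$ with $\max(2,\alpha)<\beta<\alpha+2$ and a strongly local regular Dirichlet form $(\mathcal E,\mathcal F)$ on $L^2(m)$, with $1\in\mathcal F\subset C(F)$, such that:

- (a) $|u(x)-u(y)|^2\le C|x-y|^{\beta-\alpha}\mathcal E(u)$ for $u\in\mathcal F$;
- (b) $\sup_{r>0}E_r(u)\le C\mathcal E(u)$ for $u\in\mathcal F$;
- (c) for $x\in F$ and $r\le1$, some $\chi\in\mathcal F$ satisfies $1_{B(x,r)}\le\chi\le1_{B(x,2r)}$ and $\mathcal E(\chi)\le Cr^{\alpha-\beta}$.

We put $\mathcal E=+\infty$ outside $\mathcal F$, and $\theta=(\beta-\alpha)/2\in(0,1)$. The generator of $\mathcal E$ is the *Laplacian of $F$*. By (a), its spectrum is discrete, with eigenvalues $0=\Lambda_0<\Lambda_1\le\cdots$.

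Let $\Gamma(u)$ be the energy measure of $u$, of total mass $\mathcal E(u)$. We use its locality and its chain rule freely [FOT11, Section 3.2]. For a positive $a\in C(F)$, let $\Lambda_k(a)$ be the eigenvalues of the form $\mathcal E^a(u)=\int a\,d\Gamma(u)$ on $L^2(\mu)$.

### 2.2. Local symmetries

Consider a strongly local Dirichlet form $\mathcal E_*\asymp\mathcal E$ with domain $\mathcal F$. Suppose that an isometry $\Phi$ of $\mathbb R^d$ maps a relatively open set $U\subset F$ onto a relatively open set $U'\subset F$, and that $u\in\mathcal F$ is supported in $U$. We call $\mathcal E_*$ *locally invariant* if, in every such situation, $u\circ\Phi^{-1}$ extended by zero belongs to $\mathcal F$ and has the same $\mathcal E_*$-energy as $u$.

**Assumption 3 (Rigidity).** Every locally invariant form is a multiple of $\mathcal E$.

**Proposition 1 (Examples).** *The standard planar Sierpiński gasket and carpet, with their canonical Dirichlet forms, satisfy Assumptions 1–3.*

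This is deduced from known results in Appendix D. For the gasket, $\alpha=\log_23$ and $\beta=\log_25$. For the carpet, $\alpha=\log_38$, and no closed form is known for $\beta$.

## 3. Approximation of the fractal energy in the RKHS

### 3.1. Definition of the estimator

We use a fixed Matérn kernel $K$ of any real smoothness $\nu>1$, so that $K$ is $C^2$ and

$$
\|f\|_{\mathcal H}^2=\int_{\mathbb R^d}(1+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi,\qquad s=\nu+d/2 .
$$

Write $\mathcal Q^\mu_\lambda(f)=\int|\nabla f|^2d\mu+\lambda\|f\|_{\mathcal H}^2$, and define

$$
\hat\ell_k=\min_{\substack{V\subset\mathcal H\\ \dim V=k+1}}\ \max_{f\in V\setminus\{0\}}\ \frac{\mathcal Q_\lambda^{\hat\mu}(f)}{\|f\|^2_{\hat\mu}},\qquad 0\le k<n .
$$

Let $\hat f_k$ be corresponding eigenfunctions, orthonormal in $L^2(\hat\mu)$.

This is the estimator of [PVB23]. Indeed, let $\Sigma$ and $\mathsf L$ be the operators on $\mathcal H$ representing $\int f^2d\mu$ and $\int|\nabla f|^2d\mu$, let hats denote their empirical versions, and put $\mathsf L_\lambda=\mathsf L+\lambda I$. The numbers $1/\hat\ell_k$ are the non-zero eigenvalues of $\hat{\mathsf L}_\lambda^{-1/2}\hat\Sigma\hat{\mathsf L}_\lambda^{-1/2}$.

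**Remark 1 (Smooth functions have infinite energy).** Suppose that $f\in C^1(\mathbb R^d)$ has a non-zero gradient somewhere on $F$. Inequality (5) below, applied to affine functions, gives $E_r(f)\ge c\,r^{2-\beta}\to\infty$ as $r\to0$. Hence $f|_F\notin\mathcal F$. The gasket and the carpet are rectifiably connected, so in both cases $\mathcal H|_F\cap\mathcal F$ consists of the constants.

### 3.2. Passing between the two spaces

With $h$ and $\gamma$ as in (2), the rescaled energy is

$$
Q_h(f):=\lambda^{-\gamma}\mathcal Q^\mu_\lambda(f)=h^{2-\beta}\int|\nabla f|^2d\mu+h^{2(\nu-\theta)}\|f\|_{\mathcal H}^2 .
$$

Two transfer maps replace the missing inclusion of $\mathcal H$ in $\mathcal F$.

**Proposition 2 (Comparison of energies).** *Under Assumptions 1 and 2, for $h\le1$ there are linear maps $I_h:\mathcal H\to\mathcal F$ and $W_h:\mathcal F\to\mathcal H$ such that:*

- *(i) $\mathcal E(I_hf)+h^{-\beta}\|f-I_hf\|_m^2+h^{-2\theta}\|f-I_hf\|_{C(F)}^2\le CQ_h(f)$;*
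- *(ii) $Q_h(W_hu)\le C\mathcal E(u)+Ch^{2(\nu-\theta)}\|u\|_m^2$ and $\|u-W_hu\|_m^2\le Ch^\beta\mathcal E(u)$, and $W_hu\to u$ in $C(F)$ as $h\to0$.*

*In addition, every $f\in\mathcal H$ satisfies*

$$
\sup_F|\nabla f|^2\le Ch^{-\alpha}\mathcal Q_\lambda^\mu(f). \tag{3}
$$

The proof is in Appendix A.

## 4. Statistical analysis of the estimator

The eigenvalues tend to zero, so the sampling error has to be controlled in relative terms. The bias has to be computed exactly, since it carries the whole signal.

### 4.1. Variance analysis

**Proposition 3 (Relative sampling error).** *Suppose that Assumptions 1 and 2 hold, $\lambda\le c$, $\delta\in(0,1/2)$ and $nh^\alpha\ge C\log\frac1{\lambda\delta}$. With probability at least $1-\delta$, for all $f\in\mathcal H$,*

$$
|\mathcal Q^{\hat\mu}_\lambda(f)-\mathcal Q_\lambda^\mu(f)|\le C\sqrt{\frac{\log(1/(\lambda\delta))}{nh^\alpha}}\ \mathcal Q_\lambda^\mu(f).
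$$

*Proof.* Let $R=\sup_{x\in F}\sum_i\|\mathsf L_\lambda^{-1/2}\partial_iK_x\|_{\mathcal H}^2$ and $t=\frac Rn\log\frac{4\operatorname{Tr}\mathsf L}{\lambda\delta}$. For $\lambda<\|\mathsf L\|$, the operator Bernstein inequality gives

$$
\|\mathsf L_\lambda^{-1/2}(\hat{\mathsf L}-\mathsf L)\mathsf L_\lambda^{-1/2}\|\le\tfrac43t+\sqrt{2t}
$$

with probability at least $1-\delta$. This is shown in [PVB23, Appendix B.3], by an argument that does not use a density. By (3) and the reproducing property, $R\le Ch^{-\alpha}$. ∎

Together, Propositions 2 and 3 give the order of all eigenvalues down to the resolution $h$.

**Theorem 1 (Size of the eigenvalues).** *Under the hypotheses of Proposition 3, with probability at least $1-2\delta$,*

$$
c\,\lambda^\gamma\Lambda_k\le\hat\ell_k\le C\lambda^\gamma\Lambda_k\qquad\text{for all }k\ge1\text{ with }\Lambda_k\le ch^{-\beta}.
$$

### 4.2. Bias analysis

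We say that forms $q_\lambda$ on $\mathcal H$ *Γ-converge* to $\mathcal E_*:C(F)\to[0,\infty]$ if two conditions hold for every $u\in C(F)$:

- $\liminf q_\lambda(f_\lambda)\ge\mathcal E_*(u)$ whenever $f_\lambda\to u$ uniformly on $F$;
- some such sequence, called a *recovery sequence*, satisfies $q_\lambda(f_\lambda)\to\mathcal E_*(u)$.

**Theorem 2 (Limit of the regularized energy).** *Under Assumptions 1–3, there is a non-decreasing function $\Theta$, independent of $\rho$, such that the following hold as $\lambda\to0$.*

- *(i) $\Theta(\lambda)\asymp\lambda^\gamma$, and $\Theta(\lambda)^{-1}\mathcal Q_\lambda^m$ Γ-converges to $\mathcal E$.*
- *(ii) The functions $a_\lambda=\lambda^{-\gamma}\rho\,\Theta(\lambda/\rho)$ are relatively compact in $C(F)$. Along any sequence for which $a_\lambda\to a$, the forms $\lambda^{-\gamma}\mathcal Q^\mu_\lambda$ Γ-converge to $\mathcal E^a$.*

### 4.3. Consistency for the fractal Laplacian

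We now state the main result.

**Theorem 3 (Spectral convergence).** *Suppose that Assumptions 1–3 hold, and let $\lambda=\lambda_n\to0$ satisfy*

$$
\lambda_n\Big(\frac n{\log n}\Big)^{1+2(\nu-1)/\alpha}\longrightarrow\infty. \tag{4}
$$

*Almost surely, for every $k$,*

$$
\lambda^{-\gamma}\hat\ell_k-\Lambda_k(a_\lambda)\longrightarrow0 .
$$

*If $\rho=1$, then almost surely, for every $k$,*

$$
\frac{\hat\ell_k}{\hat\ell_1}\longrightarrow\frac{\Lambda_k}{\Lambda_1}
\qquad\text{and}\qquad
\min_u\|\hat f_k-u\|_{C(F)}\longrightarrow0,
$$

*where $u$ ranges over the $L^2(m)$-normalized eigenfunctions of the Laplacian of $F$ with eigenvalue $\Lambda_k$.*

Condition (4) says that a ball of radius $h$ contains many more than $\log n$ samples. It holds for the choice $\lambda\asymp n^{-1/4}$ of [PVB23], and even for $\lambda=1/n$. Tuning the algorithm therefore requires neither $\alpha$ nor $\beta$.

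**Example (The gasket).** With uniform samples and $\nu=3/2$, we get $\hat\ell_1\asymp\lambda^{\log(5/4)/\log6}$. Spectral decimation for the Neumann Laplacian [Str06, Chapter 3] gives $\Lambda_2=\Lambda_1$ and $\Lambda_3=5\Lambda_1$. Hence $\hat\ell_2/\hat\ell_1\to1$ and $\hat\ell_3/\hat\ell_1\to5$.

## 5. Conclusion and further thoughts

**The role of the regularization.** On the gasket and the carpet, the unscaled eigenvalues collapse to zero, and their leading term is the spectrum of the intrinsic Laplacian. The speed of collapse is informative too: $\log\hat\ell_1/\log\lambda\to\gamma$, which determines the walk dimension once $\alpha$ is known.

**The sampling density.** The direct analogue of the Langevin form would be $\int\rho\,d\Gamma(u)$. Theorem 2 instead gives a conductivity $a\asymp\rho^{1-\gamma}$, with constants independent of $\rho$. When $\max\rho/\min\rho$ is large, the limit is therefore not a multiple of the Langevin form.

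**The ambient dimension.** Placing a planar fractal in a plane of $\mathbb R^D$ changes nothing. The Matérn kernel restricts to one of the same smoothness, and the normal derivative features are orthogonal to all the other features.

**What is left open.** We obtain no rate in Theorem 3, and we determine $\Theta$ only up to constant factors. We expect $\lambda^{-\gamma}\Theta(\lambda)$ to be asymptotically periodic in $\log\lambda$, but do not prove it. The argument covers neither the Gaussian kernel nor fractals with $\beta\le\alpha$.

# Appendix

## A. Proof of the comparison of energies

### A.1. Local estimates

For $r\le1$, let $X_r$ be a maximal $r$-separated subset of $F$, and let $F^r$ be the open $r$-neighborhood of $F$ in $\mathbb R^d$. The Euclidean balls $B(x,4r)$, $x\in X_r$, cover $F^{2r}$ with bounded overlap. Set

$$
[g]_r^2=\sum_{x\in X_r}\sup_{B(x,4r)}|g|^2,\qquad [g]_{r,M}^2=\sum_{j=0}^Mr^{2j}[\nabla^jg]_r^2 .
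$$

Note that $\|g\|_m^2\le Cr^\alpha[g]_r^2$.

Fix an integer $N\ge s+1$, and let $\epsilon=\min(1,(\nu-1)/2)$. At scale $r$, we split $f=f^<+f^>$ by restricting $\hat f$ to $\{|\xi|\le1/r\}$ and to its complement. Put

$$
e_r(f)=\int\min\big(r|\xi|,(r|\xi|)^{-1}\big)^{2\epsilon}|\xi|^{2s}|\hat f(\xi)|^2d\xi .
$$

The sum of $e_r(f)$ over all dyadic $r$ is at most $C\|f\|^2_{\mathcal H}$.

**Lemma 1.** *Under Assumption 1:*

- *(a) $[g]_{r,M}^2\le C\big(r^{-\alpha}\|g\|_m^2+r^{2M}[\nabla^Mg]_r^2\big)$ for $1\le M\le N$ and $g$ smooth on the balls $B(x,4r)$;*
- *(b) $\|g\|_{\mathcal H}\le Cr^{-\nu}[g]_{r,N}$ for smooth $g$ supported in $F^{2r}$;*
- *(c) $[f^>]_{r,1}^2+r^{2N}[\nabla^Nf^<]_r^2\le Cr^{2\nu}e_r(f)$ for $f\in\mathcal H$.*

*Proof.* (a) For a polynomial $P$ of degree at most $N$ and a ball $B$ of radius $t\le4$ centered on $F$,

$$
\sup_B|P|^2\le Ct^{-\alpha}\int_BP^2dm. \tag{5}
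$$

This is classical [JW84], and we recall the reason. If it failed, rescaling and compactness would produce a non-zero polynomial vanishing on the support of a non-zero measure $m'$ with $m'(B(y,t))\le Ct^\alpha$. But the zero set has dimension at most $d-1<\alpha$, so it is $m'$-null.

Apply (5) to the Taylor polynomial of $g$ of degree $M-1$ on each ball. Equivalence of norms on polynomials bounds its scaled derivatives. Adding the Taylor remainders and summing over the balls gives (a).

(b) Use $(1+|\xi|^2)^s\le r^{-2s}(1+r^2|\xi|^2)^N$ and $\|\nabla^jg\|^2_{L^2(\mathbb R^d)}\le Cr^d[\nabla^jg]_r^2$.

(c) For $t>d/2$, the localized and rescaled Sobolev embedding reads

$$
[g]_r^2\le Cr^{-d}\int(1+r^2|\xi|^2)^t|\hat g|^2d\xi .
$$

Apply it with $t=s-1-\epsilon$ to $f^>$, $r\nabla f^>$ and $r^N\nabla^Nf^<$. ∎

Now take $r=h$. Apply (a) with $M=N-1$ to $\nabla f^<=\nabla f-\nabla f^>$, and then use (c). This gives

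$$
h^2[\nabla f]_h^2\le C\Big(h^{2-\alpha}\int|\nabla f|^2dm+h^{2\nu}\|f\|_{\mathcal H}^2\Big)\le Ch^{2\theta}Q_h(f). \tag{6}
$$

Inequality (3) follows. By the mean value theorem, we also obtain

$$
E_h(f)\le Ch^{\alpha-\beta}\,h^2[\nabla f]_h^2\le CQ_h(f). \tag{7}
$$

### A.2. Proof of Proposition 2(i)

For $x\in X_{h/10}$, let $\chi_x$ be the cutoff of Assumption 2(c) at radius $h/10$, and put $\psi_x=\chi_x/\sum_y\chi_y$. The chain rule and bounded overlap give $\mathcal E(\psi_x)\le Ch^{\alpha-\beta}$. Let $f_x$ be the $m$-average of $f$ over $B(x,h/10)$, and define $I_hf=\sum_xf_x\psi_x$.

On $B(x,h/10)$ we have $I_hf-f_x=\sum_y(f_y-f_x)\psi_y$, and only points with $|x-y|\le3h/10$ contribute. By locality of $\Gamma$ and Jensen's inequality,

$$
\mathcal E(I_hf)\le Ch^{\alpha-\beta}\sum_{|x-y|\le3h/10}(f_x-f_y)^2\le CE_h(f),\qquad \|f-I_hf\|_m^2\le Ch^\beta E_h(f).
$$

Moreover, $I_hf(z)$ is an average of values of $f$ on $B(z,h)$, so $\|f-I_hf\|_{C(F)}\le h[\nabla f]_h$. Now (6) and (7) prove (i). ∎

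For later use, Assumption 2(b) and part (i) yield

$$
E_r(f)\le2E_r(I_hf)+Cr^{-\beta}\|f-I_hf\|_m^2\le CQ_h(f)\qquad(r\ge h). \tag{8}
$$

### A.3. Proof of Proposition 2(ii)

We use an extension of Whitney type, as in [JW84]. Choose a smooth $\varphi$ with $1_{B(0,5)}\le\varphi\le1_{B(0,6)}$. Choose also smooth functions $\zeta_r$, equal to one on $F^r$ and supported in $F^{2r}$, with $|\nabla^j\zeta_r|\le Cr^{-j}$ for $j\le N$. On $F^{4r}$, set

$$
A_ru(z)=\frac{\int\varphi((z-y)/r)\,u(y)\,dm(y)}{\int\varphi((z-y)/r)\,dm(y)} .
$$

The denominator is at least $cr^\alpha$. Fix $x\in X_r$, and let $\bar u$ be the mean of $u$ over $B(x,16r)$. On $B(x,4r)$, the scaled derivatives $r^j\nabla^j$, $j\le N$, of $A_ru-\bar u$ and of $A_{2r}u-\bar u$ are bounded by $C$ times the standard deviation of $u$ over $B(x,16r)$. Summing over $x$ gives

$$
[A_ru-A_{2r}u]^2_{r,N}+\sum_{j=1}^Nr^{2j}[\nabla^jA_ru]_r^2+r^{-\alpha}\|u-A_ru\|_m^2\le Cr^{2\theta}E_{32r}(u). \tag{9}
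$$

For dyadic $r\le1$, define

$$
W_ru=\zeta_1A_1u+\sum_{t\text{ dyadic},\ r\le t<1}\zeta_t\,(A_tu-A_{2t}u). \tag{10}
$$

The sum telescopes on $F^r$, where $W_ru=A_ru$. By (9) and Lemma 1(b), the term of index $t$ has supremum norm at most $Ct^\theta E_{32t}(u)^{1/2}$, and $\mathcal H$-norm at most $Ct^{\theta-\nu}E_{32t}(u)^{1/2}$. Since $\nu>\theta$,

$$
\|W_ru\|_{\mathcal H}\le C\|u\|_m+Cr^{\theta-\nu}\sup_{t\ge r}E_t(u)^{1/2}. \tag{11}
$$

Inequality (9) also gives $\int|\nabla W_ru|^2dm\le Cr^{\beta-2}E_{32r}(u)$.

Take $W_h=W_r$, with $r$ dyadic in $(h/2,h]$. The two bounds in (ii) now follow from Assumption 2(b), and the uniform convergence follows from the continuity of $u$. ∎

## B. The bias term

Consider the quadratic forms $u\mapsto\inf\{Q_h(f):f|_F=u\}$ on the separable space $C(F)$. Any sequence $h\to0$ has a subsequence along which they Γ-converge, and the limit $\mathcal E_*$ is a lower semicontinuous quadratic form [Dal93, Theorems 8.5 and 11.10]. Proposition 2 and the lower semicontinuity of $\mathcal E$ give

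$$
c\,\mathcal E\le\mathcal E_*\le C\mathcal E. \tag{12}
$$

We fix such a subsequence in Sections B.1–B.3 and often omit the index $h$. These three sections do not use that $\mu$ has mass one. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on $\mathbb R^d$.

### B.1. Values away from the fractal

A bound on $Q_h$ allows $f$ to be large in the holes of $F$. We remove this freedom by cutting at a frequency that carries almost no energy.

**Lemma 2.** *Let $u\in\mathcal F$, and let $\tilde u\in C_c(\mathbb R^d)$ be any extension of $u$. Then $u$ has a recovery sequence that converges to $\tilde u$ in $L^\infty\cap L^2(\mathbb R^d)$.*

*Proof.* Start from any recovery sequence $f$, so that $\|f\|_{\mathcal H}\le Ch^{\theta-\nu}$. The number of dyadic $r$ with $\log(1/h)\le r/h\le\log^2(1/h)$ tends to infinity. We can therefore choose among them $r=r(h)$ such that

$$
h^{2(\nu-\theta)}e_r(f)\to0 .
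$$

Split $f$ at this scale, and set

$$
z=\zeta_r(f^<-A_rf),\qquad \tilde f=f^>+W_rf+z .
$$

Then $\tilde f=f$ on $F^r$, so the values and gradients on $F$ are unchanged.

Apply Lemma 1(a) to $f^<-A_rf$, writing it as $(f-A_rf)-f^>$ in the $L^2(m)$ term. Lemma 1(c), (8) and (9) then give

$$
[z]_{r,N}^2\le C\big(r^{2\theta}+r^{2\nu}e_r(f)\big).
$$

By Lemma 1(b) and (11),

$$
h^{2(\nu-\theta)}\|W_rf+z\|_{\mathcal H}^2\le C(h/r)^{2(\nu-\theta)}+Ch^{2(\nu-\theta)}e_r(f)\to0 .
$$

Since $\|f^>\|_{\mathcal H}\le\|f\|_{\mathcal H}$, we get $Q_h(\tilde f)\le Q_h(f)+o(1)$. So $\tilde f$ is again a recovery sequence.

Next, $\|f^>\|_\infty+\|f^>\|_2\le Cr^\nu\|f\|_{\mathcal H}\le C(r/h)^\nu h^\theta\to0$. The bound on $[z]_{r,N}$ likewise gives $\|z\|_\infty\to0$. In the sum (10) for $W_rf$, each fixed term converges uniformly, and by (8) the term of index $t$ is bounded by $Ct^\theta$. Both $z$ and $W_rf$ are supported in $F^2$. Hence $\tilde f$ converges in $L^\infty\cap L^2$ to some $w\in C_c(\mathbb R^d)$ with $w|_F=u$.

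Finally, $\tilde u-w$ vanishes on $F$. It is therefore a limit in $L^\infty\cap L^2$ of functions $b_j\in C_c^\infty(\mathbb R^d\setminus F)$. For fixed $j$, $Q_h(b_j)=h^{2(\nu-\theta)}\|b_j\|^2_{\mathcal H}\to0$. Take $\tilde f+b_{j(h)}$, with $j(h)\to\infty$ slowly enough. ∎

### B.2. Localization of recovery sequences

We need three facts.

**Products and compositions.** The standard estimates in $H^s\cap L^\infty$ [BCD11, Corollary 2.86 and Theorem 2.87], together with the rules of calculus for the gradient term, give

$$
Q_h(fg)\le C\big(\|f\|_\infty^2Q_h(g)+\|g\|_\infty^2Q_h(f)\big),\qquad Q_h(T\circ f)\le C_{T,\|f\|_\infty}Q_h(f), \tag{13}
$$

for smooth $T$ with $T(0)=0$.

**Separated supports.** The convolution kernel of $(1-\Delta)^s$ is integrable outside every neighborhood of the origin. So if the supports of $f$ and $g$ are at distance at least $\eta>0$, then

$$
|Q_h(f,g)|\le C_\eta h^{2(\nu-\theta)}\|f\|_2\|g\|_2. \tag{14}
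$$

**Stationarity.** If $f$ is a recovery sequence for $u\in\mathcal F$, and $g\to0$ in $C(F)$ with $Q_h(g)$ bounded, then

$$
Q_h(f,g)\to0. \tag{15}
$$

This holds because $\liminf Q_h(f+tg)\ge\lim Q_h(f)$ for every real $t$.

**Lemma 3.** *If $u\in\mathcal F$ is supported in an open set $O\subset\mathbb R^d$, it has a recovery sequence supported in $O$ and bounded in $L^2(\mathbb R^d)$.*

*Proof.* We adapt De Giorgi's slicing argument. A fixed smooth cutoff generally has diverging energy, so we first construct cutoffs that depend on $h$.

Let $O'\Subset O''$ be open sets, and take $\psi\in C_c(O'')$ equal to one on $O'$. By regularity of $\mathcal E$ and Tietze's theorem, some element of $\mathcal F$ has an extension in $C_c(\mathbb R^d)$ within $1/8$ of $\psi$. Lemma 2 then gives functions of bounded energy that are eventually within $1/4$ of $\psi$. Compose them with a smooth $T:\mathbb R\to[0,1]$ equal to $0$ below $1/4$ and to $1$ above $3/4$. By (13), we obtain cutoffs of bounded energy, equal to one on $O'$ and supported in a fixed compact subset of $O''$.

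Now let $f$ be given by Lemma 2 for an extension $\tilde u\in C_c(O)$. Choose open sets

$$
\operatorname{supp}\tilde u\subset O_0\Subset O_1\Subset\dots\Subset O_{J+1}\Subset O,
$$

with $O_0$ and $O_1$ independent of $J$. Let $\chi_i$ be the cutoff for the pair $O_i\Subset O_{i+1}$, and put

$$
g_i=(1-\chi_i)f,\qquad p_i=(\chi_i-\chi_{i-1})f .
$$

Each $g_i$ tends to zero uniformly, and has bounded energy by (13). The number $B=\limsup Q_h(g_0)$ does not depend on $J$.

For $i\ge2$ we have $p_i=(\chi_i-\chi_{i-1})g_0$. Those $p_i$ whose indices have a given parity have separated supports. Their sum is $g_0$ times a function of bounded energy with values in $[0,1]$. Applying (14) and (13) to each parity, and using $\|g_0\|_\infty\to0$, we get

$$
\sum_{i=2}^JQ_h(p_i)\le CB+o(1),
$$

with $C$ independent of $J$.

Write $\chi_if=\chi_{i-1}f+p_i$ and $g_i=p_{i+1}+g_{i+1}$. The pairs $(\chi_{i-1}f,g_i)$ and $(p_i,g_{i+1})$ have separated supports. By (14) and (15),

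$$
Q_h(g_i)=Q_h(f,g_i)-Q_h(\chi_if,g_i)=-Q_h(p_i,p_{i+1})+o(1).
$$

Summing over $2\le i\le J-1$ yields an index $i=i(h)$ with

$$
Q_h(f-\chi_if)\le \frac{CB}{J-2}+o(1).
$$

The function $\chi_if$ is supported in $O$, is dominated by $|f|$, and tends to $u$ on $F$. Let $J\to\infty$ slowly. ∎

### B.3. The limit is a diffusion

**Lemma 4.** *The form $\mathcal E_*$ is a strongly local regular Dirichlet form. If $\rho$ is constant, it is locally invariant.*

*Proof.* **Locality.** Let $u,v\in\mathcal F$ have disjoint supports. Lemma 3 and (14) give $\mathcal E_*(u\pm v)\le\mathcal E_*(u)+\mathcal E_*(v)$. Hence $\mathcal E_*(u,v)=0$. Also $\mathcal E_*(1)=0$ by (12).

**Markov property.** Fix $u\in\mathcal F$, and let $\pi$ be the image of $\Gamma(u)$ under $u$. For continuous $\phi,\psi$ on $\mathbb R$, with primitives $P_\phi,P_\psi$, define

$$
b(\phi,\psi)=\mathcal E_*(P_\phi\circ u,\,P_\psi\circ u).
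$$

By (12) and the chain rule for $\mathcal E$, we have $0\le b(\phi,\phi)\le C\int\phi^2d\pi$. So $b$ extends continuously to $L^2(\pi)$.

If $\phi$ and $\psi$ are supported in disjoint compact intervals, their primitives can be chosen with disjoint supports, and then $b(\phi,\psi)=0$. By approximation, $b(1_I,1_{I'})=0$ for any disjoint intervals $I,I'$. For a finite partition of $\mathbb R$ into intervals $I_j$ and $\phi=\sum_jt_j1_{I_j}$ with $|t_j|\le1$, it follows that

$$
b(\phi,\phi)=\sum_jt_j^2\,b(1_{I_j},1_{I_j})\le b(1,1)=\mathcal E_*(u).
$$

By density, $\mathcal E_*(T\circ u)\le\mathcal E_*(u)$ for every $T\in C^1$ with $|T'|\le1$. Thus $\mathcal E_*$ is Markovian. It is closed and regular by (12). Being local and vanishing on constants, it is strongly local by the Beurling–Deny formula.

**Invariance.** Let $\rho$ be constant, and let $\Phi,U,U',u$ be as in Section 2.2. Choose open sets $O_1,O_2\subset\mathbb R^d$ with $O_1\cap F=U$ and $O_2\cap F=U'$. Then $O=O_1\cap\Phi^{-1}(O_2)$ satisfies $O\cap F=U$ and $\Phi(O)\cap F=U'$.

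Take a recovery sequence $f$ for $u$ supported in $O$. Isometries preserve both Hausdorff measure and the norm of $\mathcal H$, so $Q_h(f\circ\Phi^{-1})=Q_h(f)$. Hence $\mathcal E_*(u\circ\Phi^{-1})\le\mathcal E_*(u)$. Exchanging the roles of $U$ and $U'$ gives equality. ∎

Let $\Gamma_*$ be the energy measure of $\mathcal E_*$. For $u,\phi\in\mathcal F$, the chain rule gives

$$
\mathcal E_*(\phi\cos tu)+\mathcal E_*(\phi\sin tu)=\mathcal E_*(\phi)+t^2\int\phi^2\,d\Gamma_*(u), \tag{16}
$$

and likewise for $\mathcal E$. Letting $t\to\infty$ yields the classical *domination principle* (see [Mos94]): an inequality between multiples of $\mathcal E_*$ and $\mathcal E$, valid for functions supported in an open set, passes to their energy measures on that set. In particular, $\Gamma_*\le C\Gamma$.

### B.4. Convergence of eigen-elements

**Lemma 5.** *Suppose that $Q_h$ Γ-converges to $\mathcal E_*$. Let $q_h$ be quadratic forms with $q_h=(1+o(1))Q_h$ uniformly on $\mathcal H$, and let $\mu_h$ be probability measures on $F$ converging weakly to $\mu$.*

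*Then the $k$-th eigenvalue of $q_h$ relative to $L^2(\mu_h)$ converges to the $k$-th eigenvalue $\Lambda_k^*$ of $\mathcal E_*$ on $L^2(\mu)$. The normalized $k$-th eigenfunctions are relatively compact in $C(F)$, and their limit points are normalized eigenfunctions for $\Lambda_k^*$.*

*Proof.* Denote the eigenvalues of $q_h$ by $\ell_{k,h}$. Take recovery sequences $f_0,\dots,f_k$ for the first orthonormal eigenfunctions $u_0,\dots,u_k$ of $\mathcal E_*$. The liminf inequality applied to $f_i\pm f_j$ shows that $q_h(f_i,f_j)\to\mathcal E_*(u_i,u_j)$. Also $\int f_if_j\,d\mu_h\to\delta_{ij}$. By min–max, $\limsup\ell_{k,h}\le\Lambda_k^*$.

The first $k+1$ normalized eigenfunctions of $q_h$ therefore have bounded energy. By Proposition 2(i) and Assumption 2(a), they are within $o(1)$ of an equicontinuous family, and their normalization makes them uniformly bounded on $F$.

Along a subsequence, they converge in $C(F)$ to functions $v_0,\dots,v_k$, orthonormal in $L^2(\mu)$, and $\ell_{j,h}\to l_j\le\Lambda_j^*$. The liminf inequality gives $\mathcal E_*(\sum_jt_jv_j)\le\sum_jt_j^2l_j$. Min–max now forces $l_j=\Lambda_j^*$. By induction on $j$, each $v_j$ minimizes the Rayleigh quotient on the orthogonal complement of the preceding ones, so it is an eigenfunction. ∎

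### B.5. Proof of Theorem 2

(i) Let $\ell_1(\lambda)$ be the eigenvalue of index $1$ of $\mathcal Q_\lambda^m$ relative to $L^2(m)$, and set

$$
\Theta(\lambda)=\ell_1(\lambda)/\Lambda_1 .
$$

By Lemma 4 and Assumption 3, every subsequential Γ-limit of $\lambda^{-\gamma}\mathcal Q^m_\lambda$ equals $\kappa\mathcal E$, where $c\le\kappa\le C$ by (12). Along that subsequence, Lemma 5 gives $\lambda^{-\gamma}\Theta(\lambda)\to\kappa$. This proves (i).

(ii) By min–max, $\Theta(\lambda)$ is non-decreasing and $\Theta(\lambda)/\lambda$ is non-increasing. So $\log\Theta$ is $1$-Lipschitz in $\log\lambda$. Together with (i), this shows that for small $\lambda$ the functions $a_\lambda$ are equicontinuous and bounded above and below.

Suppose that $a_\lambda\to a$, and pass to a subsequence along which $Q_h$ Γ-converges to some $\mathcal E_*$. Fix $x\in F$, and let $t=\rho(x)$. By (i), the forms

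$$
\lambda^{-\gamma}\mathcal Q_\lambda^{tm}=\lambda^{-\gamma}\,t\,\mathcal Q^m_{\lambda/t}
$$

Γ-converge to $a(x)\mathcal E$.

Given $\eta>0$, take a ball $O$ around $x$ on which $|\log(\rho/t)|\le\eta$. On functions supported in $O$, the forms above and $Q_h$ agree within a factor $e^{\eta}$. By Lemma 3, applied to both families, so do their limits. The domination principle gives

$$
e^{-\eta}a(x)\Gamma(u)\le\Gamma_*(u)\le e^\eta a(x)\Gamma(u)\quad\text{on }O\cap F.
$$

Cover $F$ by small balls of this kind and let $\eta\to0$. Since $a$ is continuous, $\Gamma_*(u)=a\,\Gamma(u)$, that is, $\mathcal E_*=\mathcal E^a$. ∎

## C. Proofs of the statistical results

### C.1. Proof of Theorem 1

The Voronoi cells of $X_h$ in $F$ have $\mu$-measure comparable to $h^\alpha$, and there are at most $Ch^{-\alpha}$ of them. By Chernoff's bound, with probability at least $1-\delta$, all their empirical masses are within a factor two of their expectations.

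Compare $f$ on each cell with its value at the center. By (6), the resulting squared error is at most $Ch^{\alpha+2}[\nabla f]_h^2\le Ch^\beta Q_h(f)$. Therefore

$$
\|f\|_{\hat\mu}^2\le C\|f\|_m^2+Ch^\beta Q_h(f),\qquad \|f\|_m^2\le C\|f\|_{\hat\mu}^2+Ch^\beta Q_h(f). \tag{17}
$$

By Proposition 3, outside a further event of probability $\delta$, we also have $\frac12Q_h\le\lambda^{-\gamma}\mathcal Q^{\hat\mu}_\lambda\le2Q_h$.

**Upper bound.** Let $u$ lie in the span of the first $k+1$ eigenfunctions of $\mathcal E$, with $k\ge1$. Proposition 2(ii) and (17) give

$$
Q_h(W_hu)\le C\Lambda_k\|u\|_m^2,\qquad \|u\|_m^2\le C\|W_hu\|_{\hat\mu}^2+Ch^\beta\Lambda_k\|u\|_m^2 .
$$

The last term can be absorbed when $h^\beta\Lambda_k\le c$. Min–max then gives $\hat\ell_k\le C\lambda^\gamma\Lambda_k$.

**Lower bound.** Put $t=\lambda^{-\gamma}\hat\ell_k$, so that $t\le C\Lambda_k$. On the span of $\hat f_0,\dots,\hat f_k$ we have $Q_h(f)\le2t\|f\|_{\hat\mu}^2$. Proposition 2(i) and (17) give

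$$
\mathcal E(I_hf)\le Ct\|f\|^2_{\hat\mu},\qquad\|f\|^2_{\hat\mu}\le C\|I_hf\|_m^2+Ch^\beta t\|f\|_{\hat\mu}^2 .
$$

Absorbing the last term and applying min–max yields $\Lambda_k\le Ct$. ∎

### C.2. Proof of Theorem 3

Condition (4) is equivalent to $nh^\alpha/\log n\to\infty$, and it implies $\log(1/\lambda)=O(\log n)$. Apply Proposition 3 with $\delta=n^{-2}$. By the Borel–Cantelli lemma, almost surely $\mathcal Q_\lambda^{\hat\mu}=(1+o(1))\mathcal Q_\lambda^\mu$ uniformly on $\mathcal H$. Almost surely, $\hat\mu\to\mu$ weakly as well. Fix a realization with both properties.

Every subsequence has a further subsequence along which $a_\lambda\to a$. Along it, Theorem 2 and Lemma 5 give $\lambda^{-\gamma}\hat\ell_k\to\Lambda_k(a)$, while $\Lambda_k(a_\lambda)\to\Lambda_k(a)$ by min–max. This proves the first claim.

If $\rho=1$, every such $a$ is a positive constant. The form $\mathcal E^a$ then has the same eigenvalue ratios and eigenspaces as $\mathcal E$, and Lemma 5 gives the remaining claims. ∎

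## D. The gasket and the carpet: proof of Proposition 1

### D.1. Assumptions 1 and 2

Assumption 1 follows from self-similarity, with $1<\alpha<2=d$. On both sets, the canonical form has a heat kernel satisfying two-sided bounds of the form

$$
t^{-\alpha/\beta}\exp\Big(-c\,\big(|x-y|^\beta/t\big)^{1/(\beta-1)}\Big),\qquad t\le1,
$$

with $2<\beta\le\alpha+1$ [BP88, BB99]. Under such bounds, $\mathcal E\asymp\sup_rE_r$, and $\mathcal F$ embeds in the Hölder space of exponent $(\beta-\alpha)/2$ [GHL03]. This gives (a) and (b).

For (c), apply the heat semigroup to $1_{B(x,3r/2)}$ for a time $\eta r^\beta$, with $\eta$ a small constant. The result has energy at most $Cr^{\alpha-\beta}$. It is at least $3/4$ on $B(x,r)$ and at most $1/4$ outside $B(x,2r)$, so it suffices to rescale and truncate it.

### D.2. Assumption 3

Let $\mathcal E_*$ be locally invariant, and let $\Phi,U,U'$ be as in Section 2.2. Identity (16) expresses $\Gamma_*(u)$ on $U$ through energies of functions supported in $U$. Consequently,

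$$
\Gamma_*(u)(U)=\Gamma_*(v)(U')\quad\text{whenever }u,v\in\mathcal F\text{ and }u=v\circ\Phi\text{ on }U. \tag{18}
$$

For a cell $S$ of level $j$, define a relatively open set $S^\circ\subset F$ as follows. For the gasket, remove the three corners of $S$. For the carpet, remove the boundary of the square that defines $S$.

The removed sets are $\Gamma(u)$-null for every $u\in\mathcal F$. For the gasket, this holds because energy measures of strongly local forms have no atoms. For the carpet, it is a result of Hino [Hin13, Proposition 4.15]; see also [HK06]. Since $\Gamma_*\le C\Gamma$,

$$
\mathcal E_*(u)=\sum_{S\text{ of level }j}\Gamma_*(u)(S^\circ). \tag{19}
$$

**The gasket.** Let $V_j$ be the set of vertices of level $j$, and let $D_j(u)$ be the sum of $(u(x)-u(y))^2$ over the edges of level $j$. We use three standard facts [Kig01]:

- $\mathcal E=\lim_j(5/3)^jD_j$;
- minimizing $D_{j+1}$ with prescribed values on $V_j$ gives $\frac35D_j$;
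- finite-energy functions on the cells that agree at the corners glue to an element of $\mathcal F$.

The infimum of $\Gamma_*(v)(S^\circ)$, given the values of $v$ at the corners of $S$, is a quadratic form in those three values. It vanishes on constants. By (18), it is invariant under permutations and is the same for all cells of level $j$. So (19) gives

$$
\min\{\mathcal E_*(v):v=u\text{ on }V_j\}=c_jD_j(u).
$$

Comparing consecutive levels yields $c_j=(5/3)^jc_0$.

The minimizers $u_j$ satisfy $\mathcal E_*(u_j)\le\mathcal E_*(u)$ and agree with $u$ on $V_j$. By Assumption 2(a), they converge uniformly to $u$. Lower semicontinuity gives $\mathcal E_*(u)=\lim_j\mathcal E_*(u_j)=c_0\mathcal E(u)$.

**The carpet.** For a cell $S$ of level $j$, let $\varphi_S:F\to S$ be the folding map, which sends each cell of level $j$ isometrically onto $S$. Put $\mathcal E_*^S(g)=8^{-j}\mathcal E_*(g\circ\varphi_S)$, on the domain $\{g:g\circ\varphi_S\in\mathcal F\}$.

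The uniqueness theorem [BBKT10, Theorem 1.2 and Definition 2.15] states that, up to a scalar, the canonical form is the only non-zero, conservative, local, regular Dirichlet form with the following properties:

1. the maps $u\mapsto u\circ\varphi_S$ preserve its domain;
2. isometries between cells of the same level preserve the forms $\mathcal E_*^S$ and their domains;
3. $\mathcal E_*(u)=\sum_S\mathcal E_*^S(u|_S)$ at every level.

The conditions on domains hold because $\mathcal E_*$ has the same domain as the canonical form. By (18) and (19), $\mathcal E_*^S(u|_S)=\Gamma_*(u)(S^\circ)$. Property 2 therefore follows from (18), and property 3 from (19). Hence $\mathcal E_*$ is a multiple of $\mathcal E$. ∎
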